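# Multicommodity Flows over Time without Intermediate Storage: Approximating the Maximum Value within the Given Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flow over time without intermediate storage, flow never waits between its source and its sink. For the maximum multicommodity problem in this model, Groß and Skutella (ESA 2012) gave an approximation scheme that loses a factor $1+\varepsilon$ in value and also exceeds the time horizon by a factor $1+\varepsilon$. We give algorithms that meet the time horizon exactly. We obtain an FPTAS if the ratio of the largest to the smallest capacity is polynomially bounded. This is one end of a trade-off that holds in all networks and contains the theorem of Groß and Skutella. For arbitrary capacities, we obtain a PTAS if the network is acyclic or, more generally, if every cycle of positive transit time takes at least an inverse polynomial fraction of the time horizon. For unrestricted networks with $m$ arcs, we obtain an $O(\log m)$-approximation. Unless P = NP, no FPTAS meets the time horizon exactly, even in acyclic networks.

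## 1 Introduction

Flows over time model routing problems in which traversing an arc takes time and capacities limit the rate at which an arc can be entered. Often, as in road traffic, flow cannot be parked along the way. Often, too, the time horizon is a hard deadline. This paper studies the combination of these two requirements for several commodities.

**Results from the literature.** Ford and Fulkerson [5] solve the maximum flow over time problem for one commodity in polynomial time, without using storage. With several commodities, flow over time problems become NP-hard, as shown by Hall, Hippler, and Skutella [10]. Storage then matters: it can reduce the time needed to meet given demands by a factor of up to 2 [4, 9].

Fleischer and Skutella [4] obtain approximation schemes for the model with storage by condensing time and smoothing flow rates. Groß and Skutella [8] extend this approach to the model without storage, where flow may have to run through cycles instead of waiting. Let OPT be the maximum value for the time horizon $T$. Their main theorem gives, in time polynomial in the input size and $1/\varepsilon$, a flow of value at least $\mathrm{OPT}/(1+\varepsilon)$ with time horizon $(1+\varepsilon)T$. To our knowledge, this is the best published guarantee for the problem. Recently, Chen et al. [2] used time condensation for storage-free generalized flows of a single commodity in lossy networks.

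The guarantee of [8] says nothing about the flow that arrives on time. Consider one arc of unit capacity and large transit time $T-1$. Here $\mathrm{OPT}=1$. A solution with horizon $(1+\varepsilon)T$ may deliver all its flow late, while a solution with horizon $T/(1+\varepsilon)$ delivers nothing. Groß and Skutella themselves point out how little is known about approximating the value when the horizon is fixed.

**Contribution of this paper.** Let $m$ be the number of arcs, $k$ the number of commodities, and $U$ the ratio of the largest to the smallest capacity. All flows below are without intermediate storage.

1. In every network and for every $\eta\in[0,1]$, we compute a flow of value at least $(1-\varepsilon)\mathrm{OPT}$ with horizon $(1+\eta)T$. The running time is polynomial in the input size, $1/\varepsilon$, and $\min\{1/\eta,U\}$. The case $\eta=\varepsilon$ recovers the main theorem of [8]. The case $\eta=0$ is an FPTAS with exact horizon for polynomially bounded $U$ (Theorem 2(a)).
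2. In acyclic networks with arbitrary capacities, we achieve value $(1-\varepsilon)\mathrm{OPT}$ with horizon $T$ in time $(km/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial. In arbitrary networks, the same PTAS competes with every flow whose particles traverse each arc, on average, at most a given polynomial number of times (Theorem 2(b)).
3. In every network, we achieve value $\mathrm{OPT}/O(\log m)$ with horizon $T$ in polynomial time (Theorem 3).
4. Unless P = NP, there is no FPTAS with exact horizon, even in acyclic networks. So the PTAS cannot be made fully polynomial, and the dependence on $\min\{1/\eta,U\}$ cannot be removed (Theorem 4).

The smoothing technique of [4, 8] delays flow and therefore needs spare time. Our main new step creates this time inside the horizon. We cut each particle's route at its bottleneck arc, delay the first part, advance the second part, and join parts of different particles that now meet. The shifts have density proportional to $1/z$ over a long range. Both the unmatched flow and the extra congestion are then controlled by truncated Hilbert transforms, to which a classical norm bound applies.

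Section 2 treats a pricing problem. Section 3 uses it to solve a packing LP and proves the main theorem. Section 4 contains the logarithmic approximation and the lower bounds.

## 2 The Time-Dependent Minimum Cost s-t-Sequence Problem

Following [8], a *$v$-$v'$-sequence* in a directed graph with $n$ nodes is a walk $S=(a_1,\dots,a_{|S|})$ from $v$ to $v'$. Nodes and arcs may repeat. A *path* is a sequence without repeated nodes. We write $S[\to p]:=(a_1,\dots,a_{p-1})$, and we extend lengths and costs additively from arcs to sequences.

Sequences can be exponentially long. We therefore store each one as an empty sequence, a single arc, or a concatenation of two previously stored sequences. With it we keep its length and the number of occurrences of each arc.

**Definition 1.** An instance of the *time-dependent minimum cost $s$-$t$-sequence problem* consists of a directed graph with lengths $\ell_a\in\mathbb N_0$, nodes $s\ne t$, a rational step $h>0$, an integer $N\ge1$, and rational costs $\gamma(a,j)\ge0$ for all arcs $a$ and $j\in\{0,\dots,N-1\}$.

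A *route* consists of a sequence $S$ starting in $s$, a start time $\theta\ge0$, and a label $j_p\in\{0,\dots,N-1\}$ for each position $p$. Its entry times are $\theta_p:=\theta+\ell_{S[\to p]}$, its end time is $\theta+\ell_S$, and its cost is $\sum_p\gamma(a_p,j_p)$. A route ending in $t$ is

- *exact* if $\theta_p\in[j_ph,(j_p+1)h)$ for all $p$ and its end time is less than $Nh$;
- *relaxed* if $\theta_p\in[(j_p-1)h,(j_p+4)h]$ for all $p$ and its end time is at most $(N+1)h$.

We want a relaxed route that costs no more than any exact route. We begin with costs that do not depend on time. The next lemma plays the role of [8, Theorem 2]. Its proof combines repeated squaring with the usual trimming of dynamic programs (cf. [12]).

**Lemma 1.** *Given costs $\gamma_a\ge0$ and $0<\delta\le h$, one can compute, in time polynomial in the input size and $h/\delta$, a set $\mathcal W$ of sequences with the following property. For every sequence $W$ with $\ell_W\le h$, some $W'\in\mathcal W$ with the same end nodes satisfies $\gamma_{W'}\le\gamma_W$ and $|\ell_{W'}-\ell_W|\le\delta$.*

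*Proof.* We may delete closed subsequences of length zero from $W$. Since lengths are integral, $W$ then has at most $n(h+1)$ arcs. Put $r:=\lceil\log_2(n(h+1))\rceil$ and $\chi:=1+\delta/(2hr)$.

Call two sequences *similar* if they have the same end nodes and their lengths are both zero or lie in the same interval $[\chi^x,\chi^{x+1})$, $x\in\mathbb N_0$. Let $\mathcal W_0$ contain all sequences with at most one arc. To obtain $\mathcal W_{j+1}$, form all concatenations of two members of $\mathcal W_j$ and keep a cheapest one from each similarity class. Set $\mathcal W:=\mathcal W_r$. All lengths that occur are at most $2^r\max_a\ell_a$, so the number of classes is polynomially bounded.

By induction on $j$, every sequence with at most $2^j$ arcs has a representative in $\mathcal W_j$ with the same end nodes, no larger cost, and length within a factor $\chi^j$. For the inductive step, split the sequence into halves and concatenate their representatives. Finally, $\chi^r\le e^{\delta/(2h)}\le1+\delta/h$. □

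**Theorem 1.** *In time polynomial in the input size and $N$, one can either find a relaxed route whose cost is at most that of every exact route, or conclude that no exact route exists. The number of occurrences of each arc with each label is computed as well.*

*Proof.* Let $\delta:=h/(3N)$. We maintain a list of routes. Initially it contains the empty routes at $s$ with start times $0,\delta,\dots,Nh$. Stage $j=0,\dots,N-1$ has three steps.

1. Compute $\mathcal W$ by Lemma 1 for the costs $\gamma(\cdot,j)$.
2. Extend each listed route with end time in $[(j-1)h,(j+2)h]$, in all possible ways, by one sequence $W'\in\mathcal W$ with $\ell_{W'}\le2h$ followed by one arc. Label the new positions with $j$. Add the results to the list.
3. Discard routes ending after $(N+1)h$. Among routes with the same end node and the same value of $\lfloor\text{end time}/\delta\rfloor$, keep only a cheapest one.

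We return a cheapest listed route ending in $t$, if there is one. The list has polynomial size. Positions labeled $j$ have entry times in $[(j-1)h,(j+4)h]$, so the returned route is relaxed.

Fix an exact route, and let $S_j$ be its initial part consisting of the positions with labels at most $j$. We claim that after stage $j$ some listed route has the same end node as $S_j$, no larger cost, and an end time within $(2j+3)\delta\le h$ of that of $S_j$. The initial list satisfies this for $j=-1$.

Suppose label $j$ occurs. Then $S_{j-1}$ ends in $[jh,(j+1)h)$, and $S_j$ extends it by a sequence of length less than $h$ and one arc. Step 2 therefore extends the representative of $S_{j-1}$, and by Lemma 1 a suitable extension adds at most $\delta$ to the error. If label $j$ does not occur, we keep the old representative. In both cases the representative ends by $(N+1)h$, and Step 3 adds at most $\delta$ to the error without increasing the cost. The claim for $j=N-1$ proves the theorem. □

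## 3 The Maximum Multicommodity Flow over Time Problem

### 3.1 Preliminaries

An instance consists of a directed graph $G=(V,A)$ with $m$ arcs, rational capacities $u_a>0$, transit times $\tau_a\in\mathbb N_0$, terminals $s_i\ne t_i$ for $i=1,\dots,k$, and a time horizon $T\in\mathbb N$. All numbers are encoded in binary. We put $U:=u_{\max}/u_{\min}$.

A *flow* $f$ with horizon $T$ specifies departure rates for finitely many pairs $(i,S)$, where $S$ is an $s_i$-$t_i$-sequence. Each rate $f_{i,S}:\mathbb R\to\mathbb R_{\ge0}$ is bounded and measurable and vanishes outside $[0,T-\tau_S)$. We call a triple $(i,S,\theta)$ a *particle*. The *load* of an arc and the *value* of $f$ are

$$f_a(\theta):=\sum_{i,S}\ \sum_{p:\,a_p=a}f_{i,S}(\theta-\tau_{S[\to p]}),\qquad |f|:=\sum_{i,S}\|f_{i,S}\|_1 .$$

The flow is *feasible* if $f_a\le u_a$ for all $a$. We denote the maximum value of a feasible flow by OPT.

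This optimum equals that of the arc formulation with strict flow conservation in [8]. Indeed, in either formulation one can average all rates over unit intervals, which gives a static flow in the time-expanded network without holdover arcs. Such a static flow decomposes into paths.

Our algorithms output a list of *pieces*. A piece sends one commodity along one sequence at a constant rate during one interval.

For an integer $R\ge1$, let $\mathrm{OPT}_R$ be the maximum value of a feasible flow with

$$\|f_a\|_1\le R\,|f|\qquad\text{for all }a\in A.$$

In such a flow, particles traverse each arc at most $R$ times on average. Every flow along paths qualifies for $R=1$. Deleting closed subsequences of transit time zero never increases a load. Together with averaging, this shows that OPT and $\mathrm{OPT}_R$ are optima of finite LPs and hence are attained.

**Observation 1.** *If every cycle of positive transit time has transit time at least $T/R$, then $\mathrm{OPT}_R=\mathrm{OPT}$. In particular, $\mathrm{OPT}_1=\mathrm{OPT}$ in acyclic networks.*

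Indeed, after the deletion just described, two traversals of an arc by the same particle are at least $T/R$ apart.

We group particles by their bottlenecks. The *class* of $(i,S,\theta)$ is $c=(i,b)$, where $b$ is the first arc of minimum capacity on $S$. Let $G_b$ be the subgraph of all arcs of capacity at least $u_b$. Let $d_c(v)$ be the shortest transit time from $s_i$ to $v$ in $G_b$, and put $\sigma_c:=T-d_c(t_i)$.

Only classes with $\sigma_c>0$ can carry flow, and we ignore all others. If none remains, then $\mathrm{OPT}=0$. Otherwise we define

$$\Lambda:=\max_{c=(i,b)}u_b\sigma_c,\qquad \lambda_b:=\Lambda/u_b ,$$

so that $\sigma_c\le\lambda_b$. We write $f_{c,a}$ for the part of $f_a$ caused by class $c$.

**Lemma 2.** *Flow of class $c$ enters an arc with tail $v$ only during $d_c(v)+[0,\sigma_c)$. Moreover, $\Lambda\le\mathrm{OPT}_1\le\mathrm{OPT}\le km\Lambda$.*

*Proof.* A particle of class $c=(i,b)$ needs time at least $d_c(v)$ to reach $v$, and at least $d_c(t_i)-d_c(v)$ to continue to $t_i$. This gives the first claim. Applied to the arc $b$, it shows that class $c$ carries at most $u_b\sigma_c\le\Lambda$ units. For the lower bound, send flow at rate $u_b$ during $[0,\sigma_c)$ along a shortest $s_i$-$t_i$-path in $G_b$. □

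### 3.2 LP-Formulation

Fix a rational $\varepsilon\in(0,1/8]$ and a rational *width* $w_b>0$ for each arc $b$. The widths will be chosen later. In this subsection and the next, $T$ may be any positive rational.

For each class $c=(i,b)$ we set up an instance of Definition 1, leaving the costs open. Its graph is the part of $G_b$ reachable from $s_i$, and its terminals are $s_i$ and $t_i$. For $a=(v,v')$ we put

$$\ell_a:=\tau_a+d_c(v)-d_c(v')\in\mathbb N_0,\qquad h_c:=\varepsilon w_b,\qquad N_c:=\Big\lfloor\frac{\sigma_c-w_b}{h_c}\Big\rfloor-1 .$$

Classes with $N_c<1$ are skipped. Time $\theta$ at node $v$ in this instance corresponds to real time $d_c(v)+\theta$.

A *block* is a relaxed route in one of these instances. A block with sequence $S$ and start time $\theta$ represents one unit of commodity $i$, sent along $S$ at rate $1/w_b$ during $[\theta,\theta+w_b)$. Since $(N_c+1)h_c\le\sigma_c-w_b$, this unit arrives before $T$. A position with arc $a=(v,v')$ and label $j$ is entered only during

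$$I(c,a,j):=d_c(v)+\big[(j-1)h_c,\ (j+4)h_c+w_b\big).$$

Let $X_a$ be the set of left endpoints of all intervals $I(c,a,j)$, and let $J:=\{(a,\xi):a\in A,\ \xi\in X_a\}$. For a block $B$ from the instance of $c=(i,b)$, put

$$M_{(a,\xi),B}:=\frac{|\{p: a_p=a,\ \xi\in I(c,a,j_p)\}|}{w_bu_a}.$$

The *block LP* is

$$\max\ \sum_Bx_B\qquad\text{s.t.}\quad\sum_BM_{(a,\xi),B}\,x_B\le1\ \text{ for all }(a,\xi)\in J,\qquad x\ge0 .$$

**Observation 2.** *Every finitely supported solution of the block LP represents a feasible flow of the same value with horizon $T$.*

To see this, consider an arc $a$ with positive load at time $\theta$, and let $\xi$ be the largest point of $X_a$ with $\xi\le\theta$. Every interval $I(c,a,j)$ containing $\theta$ also contains $\xi$. Hence row $(a,\xi)$ bounds the load at time $\theta$ by $u_a$.

With $\Gamma:=\max_{c=(i,b)}\sigma_c/w_b$, the number of rows is $|J|\le km^2\Gamma/\varepsilon$.

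### 3.3 Solving the Block LP

We compare the block LP with flows that have some spare time and tolerate small timing errors.

**Definition 2.** A flow $g$, not necessarily feasible, is a *$\rho$-witness* if its particles of each class $(i,b)$ arrive before $T-3w_b$, and

$$\sum_{c=(i,b)}\frac1{w_b}\int_{\theta-(1+4\varepsilon)w_b}^{\theta+2\varepsilon w_b}g_{c,a}(\xi)\,d\xi\ \le\ \rho\,u_a\qquad\text{for all }a\in A,\ \theta\in\mathbb R. \tag{1}$$

Witnesses occur only in the analysis and are never computed.

**Lemma 3.** *In time polynomial in the input size (including the widths), $1/\varepsilon$, and $\Gamma$, one can compute a feasible flow with horizon $T$ whose value is at least $(1-2\varepsilon)|g|/\rho$ for every $\rho$-witness $g$.*

*Proof.* We first describe a pricing step. Given $y\in\mathbb Q_{\ge0}^J$, apply Theorem 1 to each class $c=(i,b)$ with the costs

$$\gamma(a,j):=\frac1{w_bu_a}\sum_{\xi\in X_a\cap I(c,a,j)}y_{a,\xi},$$

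and take the cheapest block $B$ found. Its cost is $y^{\top}M_B$, where $M_B$ is the column of $B$.

Let $g$ be a $\rho$-witness with $|g|>0$. In the instance of its class, a particle of $g$ has end time less than $\sigma_c-3w_b<N_ch_c$. So its class is not skipped, and it defines an exact route. Suppose it enters $a$ at real time $\xi'$ with label $j$. Then $\xi\in I(c,a,j)$ implies

$$\xi-(1+4\varepsilon)w_b<\xi'<\xi+2\varepsilon w_b .$$

By (1), the cost integrated over all particles of $g$ is therefore at most $\rho\|y\|_1$. Some particle has at most the average cost, so the pricing step finds a block with

$$y^{\top}M_B\le\rho\,\|y\|_1/|g|. \tag{2}$$

If the pricing step ever finds no block, then no witness has positive value, and we return the zero flow.

We now use the multiplicative weights method of Garg and Könemann [6]. Start with $x=0$ and $y=\mathbf 1$. In each round, obtain $B$ from the pricing step and increase $x_B$ by $\Delta:=1/\|M_B\|_\infty$. Then multiply each $y_{a,\xi}$ by $1+\varepsilon\Delta M_{(a,\xi),B}$. Stop as soon as $Z:=\|Mx\|_\infty\ge|J|/\varepsilon^2$, and return $x/Z$.

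Each round increases some entry of $Mx$ by one. Hence there are $O(|J|^2/\varepsilon^2)$ rounds, and all numbers have polynomial encoding length. Using $1+\varepsilon z\ge(1+\varepsilon)^z$ for $z\in[0,1]$ and (2), we get at termination

$$(1+\varepsilon)^Z\le\|y\|_1\le|J|\exp\big(\varepsilon\rho\|x\|_1/|g|\big).$$

Since $\ln|J|\le\varepsilon^2Z$ and $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2$, it follows that $\|x\|_1/Z\ge(1-2\varepsilon)|g|/\rho$. Observation 2 completes the proof. □

### 3.4 Bounding the Error of the Block LP

We now construct a witness of value close to $\mathrm{OPT}_R$, for widths such that $\Gamma$ is bounded independently of capacities and transit times. We need one fact from harmonic analysis. For $\alpha>0$ and a bounded measurable function $\varphi$ with bounded support, define

$$H_\alpha\varphi(\theta):=\int_\alpha^\infty\frac{\varphi(\theta-z)-\varphi(\theta+z)}{z}\,dz .$$

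**Lemma 4 (classical).** *For $q\ge2$ we have $\|H_\alpha\varphi\|_q\le3q\|\varphi\|_q$.*

*Proof.* The Hilbert transform $H$ is the principal value convolution with $1/(\pi z)$. Its norm on $L^q(\mathbb R)$ is $\cot(\pi/(2q))\le2q/\pi$; see [14] and [7, Section 5.1]. The convolution of $\varphi$ with $z/(\pi(z^2+\alpha^2))$ equals the convolution of $H\varphi$ with the Poisson kernel, which is a probability density [7, Section 5.1]. So convolution with $z/(z^2+\alpha^2)$ has norm at most $2q$. This kernel differs from the kernel $\mathbf 1_{|z|>\alpha}/z$ of $H_\alpha$ by a function of $L^1$-norm $2\ln2\le q$. □

Let $q$ be the least integer with $2^q\ge3km^2R/\varepsilon$, and put

$$r:=\lceil9q/\varepsilon\rceil,\qquad L:=r\ln2,\qquad z_b:=2^{-r}\lambda_b,\qquad w_b:=\varepsilon z_b. \tag{3}$$

Then $q\ge2$ and $\varepsilon L\ge6q$. Let $\kappa_b$ be the probability density that equals $1/(Lz)$ on $[z_b,\lambda_b]$ and vanishes elsewhere. It defines a *delay* operator and an *advance* operator,

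$$\mathcal D_b\varphi(\theta):=\int\kappa_b(z)\varphi(\theta-z)\,dz,\qquad \mathcal A_b\varphi(\theta):=\int\kappa_b(z)\varphi(\theta+z)\,dz .$$

These are adjoint to each other, and $\mathcal D_b-\mathcal A_b=(H_{z_b}-H_{\lambda_b})/L$. Lemma 4 gives

$$\|\mathcal D_b\varphi-\mathcal A_b\varphi\|_q\le\varepsilon\|\varphi\|_q. \tag{4}$$

Let $f$ attain $\mathrm{OPT}_R$. Then $\|f_a\|_1\le R|f|$, and $\Lambda\le|f|\le km\Lambda$ by Lemma 2.

Cut each sequence of class $c=(i,b)$ just before the first occurrence of $b$, into a *prefix* $P$ and a *suffix* $Q$. The loads split accordingly as $f_{c,a}=f^{\rm pre}_{c,a}+f^{\rm suf}_{c,a}$. Summing over all classes gives $f_a=f_a^{\rm pre}+f_a^{\rm suf}$.

Let $\mu_c(\theta)\le u_b$ be the rate at which flow of class $c$ reaches its cut at time $\theta$. Let $\mu_{c,P}$ and $\mu_c^Q$ be the parts of this rate with prefix $P$ and with suffix $Q$, respectively.

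We define the *spliced flow* $g$ as follows. For every prefix $P$ and every suffix $Q$ of class $c$, send commodity $i$ along $PQ$ so that it reaches the cut at time $\theta$ at rate

$$\frac{\mathcal D_b\mu_{c,P}(\theta)\cdot\mathcal A_b\mu_c^Q(\theta)}{\max\{\mathcal D_b\mu_c(\theta),\ \mathcal A_b\mu_c(\theta)\}}, \tag{5}$$

where $0/0:=0$. These particles again have class $c$.

**Lemma 5.** *All particles of $g$ depart at nonnegative times, and those of class $(i,b)$ arrive before $T-z_b$. Moreover, $|g|\ge(1-\varepsilon)|f|$ and*

$$g_{c,a}\le\mathcal D_bf^{\rm pre}_{c,a}+\mathcal A_bf^{\rm suf}_{c,a}\qquad\text{for all }c=(i,b)\text{ and }a\in A. \tag{6}$$

*Proof.* The rate $\mu_{c,P}$ vanishes before $\tau_P$, and $\mu_c^Q$ vanishes from $T-\tau_Q$ on. So (5) is positive only if $\tau_P\le\theta<T-\tau_Q-z_b$. This proves the first claim.

The sum of (5) over $Q$ is at most $\mathcal D_b\mu_{c,P}$, and its sum over $P$ is at most $\mathcal A_b\mu_c^Q$. The load that a prefix or suffix puts on $a$ is a sum of translates of its rate at the cut. Translations commute with both operators, which gives (6).

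The sum of (5) over both $P$ and $Q$ is $\min\{\mathcal D_b\mu_c,\mathcal A_b\mu_c\}$. Both operators preserve integrals, so

$$|f|-|g|=\frac12\sum_{c=(i,b)}\|\mathcal D_b\mu_c-\mathcal A_b\mu_c\|_1 .$$

Fix $c$, and let $\varphi$ be the sign of $\mathcal D_b\mu_c-\mathcal A_b\mu_c$. By Lemma 2, $\varphi$ vanishes outside an interval of length $\sigma_c+2\lambda_b\le3\lambda_b$. Since $\mu_c\le u_b$, we have $\|\mu_c\|_{q/(q-1)}\le u_b^{1/q}\|\mu_c\|_1^{1-1/q}$. Adjointness, Hölder's inequality, and (4) now yield

$$\|\mathcal D_b\mu_c-\mathcal A_b\mu_c\|_1=\int\mu_c\,(\mathcal A_b\varphi-\mathcal D_b\varphi)\le\|\mu_c\|_{q/(q-1)}\,\varepsilon(3\lambda_b)^{1/q}\le\varepsilon(3\Lambda)^{1/q}\|\mu_c\|_1^{1-1/q}.$$

There are at most $km$ classes, and $\sum_c\|\mu_c\|_1=|f|$. By concavity, the right-hand sides sum to at most $\varepsilon(3km\Lambda)^{1/q}|f|^{1-1/q}$. This is at most $2\varepsilon|f|$, because $\Lambda\le|f|$ and $3km\le2^q$. □

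Delayed prefixes may collide with advanced suffixes, and different classes are shifted on different scales. To control both effects, we define, for arcs $a,b$ with $u_b\le u_a$,

$$\Psi_{a,b}(\theta):=\frac1L\int_{z_b/2}^\infty\frac{f_a^{\rm pre}(\theta-z)+f_a^{\rm suf}(\theta+z)}{z}\,dz,\qquad E_{a,b}:=\{\theta:\Psi_{a,b}(\theta)>(1+2\varepsilon)u_a\}.$$

**Lemma 6.** *The set $E_{a,b}$ has measure at most $2^{-q}R|f|/u_a$.*

*Proof.* Since $f_a=f_a^{\rm pre}+f_a^{\rm suf}$, we have

$$L\,\Psi_{a,b}(\theta)=\int_{z_b/2}^\infty\frac{f_a(\theta-z)}z\,dz-H_{z_b/2}f_a^{\rm suf}(\theta).$$

Split the integral at $z=2^q\lambda_b$. Below this point use $f_a\le u_a$, and above it use $\|f_a\|_1\le Rkm\Lambda$. The integral is then at most

$$u_a\big(L+(q+1)\ln2\big)+2^{-q}Rkm\,u_b\le(L+q+2)u_a\le(1+\varepsilon)Lu_a .$$

So $|H_{z_b/2}f_a^{\rm suf}|>\varepsilon Lu_a\ge6qu_a$ on $E_{a,b}$. By Markov's inequality and Lemma 4, the measure of $E_{a,b}$ is at most

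$$\Big(\frac{3q}{6qu_a}\Big)^q\|f_a^{\rm suf}\|_q^q\le(2u_a)^{-q}\,u_a^{q-1}R|f|=2^{-q}R|f|/u_a. \qquad\square$$

Removing the flow that meets these small sets leaves the witness we need.

**Lemma 7.** *For the widths in (3), there is an $e^{12\varepsilon}$-witness of value at least $(1-2\varepsilon)\mathrm{OPT}_R$.*

*Proof.* Delete from $g$ every particle of a class $(i,b)$ that enters some arc $a$ at a time in $E_{a,b}$. Call the result $g'$.

By (6), $\sum_ig_{(i,b),a}\le\mathcal D_bf_a+\mathcal A_bf_a\le2u_a$. Summing over all pairs $(a,b)$ and applying Lemma 6, we see that at most $2m^2\,2^{-q}R|f|\le\varepsilon|f|$ units are deleted. Hence $|g'|\ge(1-2\varepsilon)|f|$. The arrival condition of Definition 2 holds by Lemma 5, since $3w_b\le z_b$.

It remains to verify (1) for $g'$ at a given arc $a$ and time $\theta$. We may assume that some term is positive. Among the classes with a positive term, choose $(i,b)$ with maximum $u_b$. A surviving particle of this class enters $a$ at some time $\theta'$ with $|\theta'-\theta|\le2w_b$. Thus $u_b\le u_a$ and $\theta'\notin E_{a,b}$.

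Let $c'=(i',b')$ be any class with a positive term. Then $u_{b'}\le u_b$, so $z_{b'}\ge z_b$ and $w_{b'}\ge w_b$. Every $\xi$ in the integration range of $c'$ therefore satisfies $|\xi-\theta'|\le4w_{b'}=4\varepsilon z_{b'}$.

If $z\ge z_{b'}$ and $|z'-z|\le4\varepsilon z_{b'}$, then

$$z'\ge z_b/2\qquad\text{and}\qquad\kappa_{b'}(z)\le\frac{1+4\varepsilon}{Lz'} .$$

Apply this in (6), measuring shifts from $\theta'$ instead of from $\xi$. We obtain

$$g'_{c',a}(\xi)\le\frac{1+4\varepsilon}L\int_{z_b/2}^\infty\frac{f^{\rm pre}_{c',a}(\theta'-z')+f^{\rm suf}_{c',a}(\theta'+z')}{z'}\,dz' .$$

The integration range of $c'$ in (1) has length $(1+6\varepsilon)w_{b'}$. Summing over $c'$, we find that the left-hand side of (1) is at most

$$(1+6\varepsilon)(1+4\varepsilon)\Psi_{a,b}(\theta')\le(1+6\varepsilon)(1+4\varepsilon)(1+2\varepsilon)u_a\le e^{12\varepsilon}u_a. \qquad\square$$

### 3.5 The Approximation Schemes

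We can now prove the main result. We use the convention $1/0=\infty$.

**Theorem 2.** *Consider any instance of the maximum multicommodity flow over time problem without intermediate storage, and let $\varepsilon\in(0,1/2]$ be rational.*

*(a) For every rational $\eta\in[0,1]$, a feasible flow of value at least $(1-\varepsilon)\mathrm{OPT}$ with time horizon $(1+\eta)T$ can be computed in time polynomial in the input size, $1/\varepsilon$, and $\min\{1/\eta,U\}$.*

*(b) For every integer $R\ge1$, a feasible flow of value at least $(1-\varepsilon)\mathrm{OPT}_R$ with time horizon $T$ can be computed in time $(kmR/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input size. This value is at least $(1-\varepsilon)\mathrm{OPT}$ if every cycle of positive transit time has transit time at least $T/R$. In acyclic networks, $R=1$ suffices.*

*Proof.* After rescaling $\varepsilon$, it suffices to achieve the factor $1-16\varepsilon$ for $\varepsilon\le1/32$.

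(a) Suppose all widths have the same value $w$. Then every feasible flow whose particles arrive more than $3w$ before the horizon is a $(1+6\varepsilon)$-witness. We distinguish two cases.

If $1/\eta\le U$, apply Lemma 3 with the horizon $(1+\eta)T$ and $w:=\eta T/3$. An optimal flow for the horizon $T$ is a witness, and $\Gamma\le6/\eta$.

Otherwise, keep the horizon $T$ and put $w:=\varepsilon\Lambda/(3mu_{\max})$. Delete from an optimal flow all particles that arrive during $[T-3w,T)$. Counting them on their last arcs shows that at most $3w\sum_au_a\le\varepsilon\Lambda\le\varepsilon\,\mathrm{OPT}$ units are lost. The remaining flow is a witness. Since $\sigma_c\le\Lambda/u_{\min}$, we have $\Gamma\le3mU/\varepsilon$.

In both cases, Lemma 3 gives a flow of value at least $(1-2\varepsilon)(1-\varepsilon)\mathrm{OPT}/(1+6\varepsilon)\ge(1-9\varepsilon)\mathrm{OPT}$.

(b) Use the widths in (3). Since $\sigma_c\le\lambda_b$, we have $\Gamma\le2^r/\varepsilon=(kmR/\varepsilon)^{O(1/\varepsilon)}$. Lemmas 3 and 7 give a flow of value at least

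$$(1-2\varepsilon)^2e^{-12\varepsilon}\,\mathrm{OPT}_R\ge(1-16\varepsilon)\mathrm{OPT}_R .$$

The remaining claims follow from Observation 1. □

## 4 Extensions and Limits

We first show that the algorithm of Theorem 2(b) has a guarantee against OPT in every network. The proof spreads flow evenly over its available time window, like the Average Rate rule of Yao, Demers, and Shenker [15] for speed scaling. Maximal inequalities were used in that area by Bansal, Kimbrel, and Pruhs [1].

For $\varphi\ge0$, let $\varphi^*(\theta)$ be the supremum of the averages of $\varphi$ over intervals containing $\theta$. By the Hardy–Littlewood inequality [11], each of the two one-sided maximal operators has norm at most $p/(p-1)$ on $L^p(\mathbb R)$ for $p>1$. Their sum dominates $\varphi^*$, so

$$\|\varphi^*\|_{q/(q-1)}\le2q\,\|\varphi\|_{q/(q-1)}\qquad\text{for }q>1. \tag{7}$$

**Theorem 3.** *In every network, a feasible flow of value $\mathrm{OPT}/O(\log m)$ with time horizon $T$ can be computed in polynomial time.*

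*Proof.* Let $q:=2\lceil\log_2m\rceil+6$, so that $2^q\ge8qm$. By Theorem 2(b) with $R=1$ and $\varepsilon=1/2$, it suffices to show that $\mathrm{OPT}_1\ge\mathrm{OPT}/(8q)$.

Let $f$ be optimal. Reduce each of its sequences $S$ to a path $P$ by deleting closed subsequences. Let $f'_a$ be the load caused by the retained traversals at their original times. Then $f'_a\le u_a$ and $\|f'_a\|_1\le|f|$.

Define $g$ by sending the amount $\|f_{i,S}\|_1$ along $P$ at a constant rate during $[0,T-\tau_P)$. On the $p$-th arc of $P$, this amount is spread evenly over $\tau_{P[\to p]}+[0,T-\tau_P)$. This interval contains all times at which $f$ makes the corresponding retained traversal. Hence $\int g_a\varphi\le\int f'_a\varphi^*$ for all $\varphi\ge0$. By duality and (7),

$$\|g_a\|_q^q\le(2q)^q\|f'_a\|_q^q\le(2q)^qu_a^{q-1}|f| .$$

The amount of flow that enters $a$ while $g_a>4qu_a$ is thus at most

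$$\frac{\|g_a\|_q^q}{(4qu_a)^{q-1}}\le4q\,2^{-q}|f|\le\frac{|f|}{2m}.$$

Delete these particles for all arcs $a$, and divide all rates by $4q$. The result is a feasible flow along paths with value at least $|f|/(8q)$. □

For the lower bounds, we use auxiliary commodities that occupy arcs at prescribed times. A *gate* is an arc $e=(v,v')$ of transit time zero that is the only arc leaving $v$. In our constructions, the head of a gate is never the tail of a gate.

To *block* $e$ during $[x,y)\subseteq[0,T)$, add a commodity with a new source and a new sink. Join the source to $v$ by an arc of transit time $x$, and join $v'$ to the sink by an arc of transit time $T-y$. Both arcs have capacity $u_e$. The *volume* of the blocked interval is $u_e(y-x)$. A particle is *free* if it enters no gate during a blocked interval of that gate.

**Lemma 8.** *Suppose the blocked intervals of each gate are disjoint, and let $\beta$ be their total volume. Then every feasible flow has value at most $\beta$ plus the amount of its free particles, and no particle of an added commodity is free. Conversely, every feasible flow consisting of free particles can be increased by $\beta$ units.*

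*Proof.* The gate capacities limit the non-free flow to $\beta$ units. A particle of the commodity added for $e$ and $[x,y)$ first enters $e$ no earlier than $x$. It must also leave $v'$ for its sink before $y$, so it is not free. For the converse, send this commodity directly through $e$, departing at rate $u_e$ during $[0,y-x)$. □

**Theorem 4.** *Consider algorithms that, given an acyclic instance, $\varepsilon$, and $\eta$, compute a feasible flow of value at least $(1-\varepsilon)\mathrm{OPT}$ with time horizon $(1+\eta)T$, and report its value.*

*(a) Unless P = NP, no such algorithm runs in time polynomial in the input size, $1/\varepsilon$, and $\log(1/\eta)$. In particular, there is no FPTAS for $\eta=0$.*

*(b) Under the Exponential Time Hypothesis, no such algorithm runs in time $\min\{1/\eta,U\}^{o(1)}$ times a polynomial in the input size and $1/\varepsilon$. Nor does one run, for $\eta=0$, in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size.*

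*Proof.* We reduce from SUBSET SUM with positive integers $\omega_1,\dots,\omega_\nu$ and target $\Omega\ge1$. Let $r$ be the bit length of $\Omega$, and put

$$D:=2^r,\qquad D_j:=D/2^j,\qquad Y:=D-1+\Omega,\qquad T:=Y+D .$$

*The network.* It forces flow into a pulse of length one, sends the pulse through a choice of subsets, and spreads it out again. The main commodity traverses a chain with gates $e_0,\dots,e_r,e'_r,\dots,e'_0$, in this order. The gates $e_j$ and $e'_j$ have capacity $2^j$.

A *choice of length $z$* is a pair of parallel arcs of capacity $D$ with transit times $0$ and $z$. For $j=1,\dots,r$, place a choice of length $D_j$ between $e_{j-1}$ and $e_j$, and another one between $e'_j$ and $e'_{j-1}$. Between $e_r$ and $e'_r$, place choices of lengths $\omega_1,\dots,\omega_\nu$ in series. Block the gates as follows, for $j=1,\dots,r$:

| Gate | Blocked intervals |
|---|---|
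| $e_0$ | $[D,T)$ |
| $e_j$ | $[D-2D_j,\,D-D_j)$ and $[D,\,D+D_j)$ |
| $e'_j$ | $[Y-D_j,\,Y)$ and $[Y+D_j,\,Y+2D_j)$ |
| $e'_0$ | $[0,Y)$ |

The network is acyclic, has $m=O(r+\nu)$ arcs, and satisfies $U=D$. The blocked volume is $\beta=4rD+2Y\le(4r+4)D$.

*No-instances.* A free particle enters $e_0$ during $[D-D_0,D)$. If it enters $e_{j-1}$ during $[D-D_{j-1},D)$, then it enters $e_j$ during $[D-2D_j,D+D_j)$. Being free, it must do so during $[D-D_j,D)$. By induction, it enters $e_r$ during $[D-1,D)$.

Now argue backwards from $e'_0$, which the particle enters during $[Y,Y+D_0)$. If it enters $e'_{j-1}$ during $[Y,Y+D_{j-1})$, then it entered $e'_j$ during $[Y-D_j,Y+2D_j)$, and hence during $[Y,Y+D_j)$. So it enters $e'_r$ during $[Y,Y+1)$.

Its transit time from $e_r$ to $e'_r$ is an integer and must therefore equal $\Omega$. Consequently, a no-instance has no free particles, and $\mathrm{OPT}\le\beta$ by Lemma 8.

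*Yes-instances.* Send flow into $e_0$ at rate one during $[0,D)$. In the choice before $e_j$, send the earlier half of the flow along the long arc and the later half along the short arc. The flow then enters $e_j$ at rate $2^j$ during $[D-D_j,D)$. Between $e_r$ and $e'_r$, follow a subset with sum $\Omega$. In each later choice, split the rate evenly. The flow then enters $e'_j$ at rate $2^j$ during $[Y,Y+D_j)$. This flow is feasible and free, so $\mathrm{OPT}\ge\beta+D$.

*The gap.* Choose $\varepsilon:=1/(8r+12)$ and $\eta:=1/(2mT)$. In a feasible flow with horizon $(1+\eta)T$, at most $\eta T\sum_au_a\le D/2$ units arrive at time $T$ or later. On a no-instance, the algorithm therefore reports at most $\beta+D/2$. On a yes-instance, it reports at least $(1-\varepsilon)(\beta+D)>\beta+D/2$. The same holds for $\eta=0$. This proves (a).

The standard reduction from 3-SAT [3, Section 34.5.5] makes $r$ and $\nu$ linear in the total number $N$ of variables and clauses. Then $1/\varepsilon=O(N)$ and $U=2^{O(N)}$. Either running time in (b) would decide 3-SAT in time $2^{o(N)}$, which the Exponential Time Hypothesis excludes [13]. □

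Finally, some restriction on capacities or cycles is unavoidable for exact-horizon schemes that output their solution as a list of pieces. This needs no complexity assumption.

**Example 1.** Let $D\ge6$ be even and $T:=3D$. The main commodity traverses, in this order, a gate $e_1$, parallel arcs with transit times 0 and 1, a gate $e_2$, parallel arcs with transit times 1 and 2, and a gate $e_3$. One more arc, of transit time 2, leads from the head of $e_2$ back to its tail. The gates $e_1$ and $e_3$ have capacity 1, and the other arcs have capacity $D$. Block $e_1$ during $[D,3D)$, $e_2$ during $[D+2,D+3)$, and $e_3$ during $[0,2D)$. Then $\beta=5D$.

Send flow at rate one during $[0,D)$. Use the first pair of arcs to move each departure interval $[2j,2j+2)$ to $[2j+1,2j+2)$. Run through the cycle $D-1$ times, and split evenly over the second pair. This flow enters $e_2$ at rate at most $D$, and only at times with odd integer part. It enters $e_3$ at rate one during $[2D,3D)$. It is feasible and free, so $\mathrm{OPT}\ge6D$.

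Every free particle enters $e_2$ every two time units, starting before $D+1$ and continuing until at least $2D-2\ge D+4$. So it must do so at times with odd integer part.

Now consider a feasible flow with $N$ pieces. A piece of the main commodity has rate at most one. Those of its departure times that avoid the blocked intervals of $e_1$ and $e_3$ form an interval, say of length $l$. By the parity condition, its free departure times have measure at most $(l+1)/2$. The products of rate and $l$ sum to at most $D$ over all pieces, so at most $(D+N)/2$ units are free. By Lemma 8, a flow of value at least $\frac{23}{24}\mathrm{OPT}$ needs $N\ge D/2$ pieces. The input size is only $O(\log D)$.

**Conclusion.** With exact time horizon, the problem in acyclic networks has a PTAS but, unless P = NP, no FPTAS. For networks that have both a superpolynomial capacity ratio and very short cycles, we have proved only a logarithmic guarantee in general. Whether they admit a constant factor or a PTAS remains open. By Example 1, a PTAS would need a more compact output format, for instance one that allows periodic departure rates.
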